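# Existence Horizons of Hilbert Space-Valued LQ Mean Field Games: An Exact Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Firoozi proved that a linear-quadratic (LQ) mean field game in a Hilbert space has a unique equilibrium when the time horizon is short. This paper determines what can happen on longer horizons. For their class of models, a set is the set of horizons with a mean field equilibrium if and only if it is an $F_\sigma$ set containing an interval $(0,\delta)$. The same holds for open-loop Nash equilibria of the $N$-player games. Apart from a common initial interval, the sets for $N=2,3,\dots,\infty$ can be prescribed independently within one noise-free model. We also classify the horizons with $\epsilon$-equilibria for every $\epsilon>0$, and those with several mean field equilibria. The contraction condition of Liu and Firoozi is sharp in a strong sense: it can hold almost up to a horizon from which onward the limiting game never has an equilibrium. Finally, we classify the horizon sets of the limiting game under a compactness assumption that covers delay equations.

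## 1. Introduction

Mean field game (MFG) theory replaces a game among many weakly interacting agents by a fixed-point problem for one representative agent [1, 2]. In the linear-quadratic (LQ) case this problem is linear, and its solvability depends on the horizon $T$. Existence and uniqueness can already fail in finite dimensions (see, e.g., [3, 4, 5]). However, they fail there only at isolated horizons, so short-time contraction arguments are far from optimal.

Delay equations and stochastic partial differential equations lead to games in Hilbert spaces (see, e.g., [6, 7]). Liu and Firoozi [8] treat a general LQ class, with an unbounded system operator and a volatility depending on the state, the control and the average state. They obtain a unique mean field equilibrium and its $\epsilon$-Nash property under a contraction condition, which holds for small $T$. Arbitrary horizons have been reached in related models under sign or monotonicity hypotheses [7, 9, 10]. These results give sufficient conditions. They leave open whether the theorem of [8] extends to most horizons without such hypotheses, as it does in finite dimensions.

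We show that it does not, by determining all sets of horizons that can occur. Throughout, $N$-player equilibria are open-loop. Our contributions are the following.

- (i) We characterize jointly, for $N=2,3,\dots,\infty$, the horizons with an equilibrium and those with $\epsilon$-equilibria for every $\epsilon>0$. The characterization includes the horizons with several equilibria of the limiting game (Theorem 4.5). The only constraints are the Borel types of these sets, the obvious inclusions, and a common initial interval. For example, the limiting game can be uniquely solvable for every $T$, while no $N$-player game has an equilibrium for any $T\ge1$.
- (ii) For the limiting game, the prescribed behaviour can begin arbitrarily soon after the contraction condition of [8] stops holding, with any additive noise (Theorem 4.3).
- (iii) We classify the horizon sets of the limiting game when $S(t)B$ is compact for $t>0$, where $S$ is the semigroup and $B$ the control operator (Theorem 4.6). On a bounded window, the horizons without a unique equilibrium form an arbitrary compact set of positive numbers. Those with no equilibrium form an arbitrary finite union of locally closed subsets of it. Delay equations realize all cases. If $S$ is also analytic, the exceptional horizons are isolated.
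- (iv) We give two explicit examples. A game for the heat equation on the line has no mean field equilibrium for any $T\ge1$. In a game of incompressible flows, solvability depends on Diophantine properties of $T$.

Several ingredients come from earlier work. Writing open-loop LQ equilibria as an operator equation goes back to Lukes and Russell [11] and Eisele [12]. The Fredholm alternative is applied to Volterra MFGs in [10]. Our terminal coupling is an operator version of Lacker's scalar example [4]. Nikol'skaya [13] showed that point spectra in separable Hilbert space are characterized by the $F_\sigma$ property (see also [14]), and Proposition 3.3 and Lemma 4.2 follow this line. One step of Lemma 4.2 adapts Choquet's idea of a potential that is infinite exactly on a given $G_\delta$ set [15]. We know of no earlier classification of horizon sets, or of a device like Lemma 4.4, which confines an obstruction to one population size.

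Section 2 defines the games. Section 3 proves the necessary conditions, Section 4 gives the constructions, and Section 5 presents the two examples.

## 2. Preliminaries on Hilbert Space-Valued LQ Games

### 2.1. Notations and Basic Definitions

All Hilbert spaces are separable. A complex Hilbert space used as a state space is regarded as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. This does not change adjoints. We write $\mathcal M^2([0,T];U)$ for the space of square-integrable progressively measurable $U$-valued processes.

An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one. A set is *locally closed* if it is a difference of two closed sets. A triple $(\mathcal P,\mathcal E,\mathcal A)$ of subsets of $\mathbb R$ is *admissible* if $\mathcal P\subset\mathcal E\subset\mathcal A$, the sets $\mathcal P$ and $\mathcal E$ are $F_\sigma$, and $\mathcal A$ is $G_\delta$.

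### 2.2. $N$-Player and Limiting Games

Let $H,U,V$ be real Hilbert spaces. As in [8], agent $i$ has dynamics

$$dx_i=(Ax_i+Bu_i+F_1x^{(N)})\,dt+(Dx_i+Eu_i+F_2x^{(N)}+\sigma)\,dW_i,\qquad x_i(0)=\xi_i,\tag{2.1}$$

and cost

$$J_i=\mathbb E\int_0^T\Big(\big|M^{\frac12}(x_i-\widehat F_1x^{(N)})\big|^2+|u_i|^2\Big)dt+\mathbb E\big|G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\big|^2.\tag{2.2}$$

**A2.1.** The operator $A$ generates a $C_0$-semigroup $S$ on $H$. We have $B\in\mathcal L(U,H)$ and $F_1,\widehat F_1,\widehat F_2,M,G\in\mathcal L(H)$, with $M,G\ge0$. Moreover, $D,F_2\in\mathcal L(H,\mathcal L(V,H))$, $E\in\mathcal L(U,\mathcal L(V,H))$ and $\sigma\in\mathcal L(V,H)$.

**A2.2.** The $W_i$ are independent $Q$-Wiener processes on $[0,\infty)$, with $Q$ of trace class. The $\xi_i$ are i.i.d. in $L^2(\Omega;H)$, have mean $\bar\xi$, and are independent of the $W_i$.

A *model* is a choice of data satisfying A2.1–A2.2. It specifies neither $T$ nor $N$.

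For $2\le N<\infty$, the index set is $\mathcal N=\{1,\dots,N\}$ and $x^{(N)}=\frac1N\sum_ix_i$. For the limiting game we write $N=\infty$, $\mathcal N=\{1\}$, $x^{(\infty)}=\mathbb Ex_1$ and $1/N=0$. In both cases, controls belong to $\mathcal M^2([0,T];U)$ for the augmented filtration of $(\xi_i,W_i)_{i\in\mathcal N}$. Picard iteration gives a unique mild solution of (2.1), as in [8, Section 3]. It is a bounded affine function of the controls in the norm $\sup_t(\sum_i\mathbb E|x_i(t)|^2)^{1/2}$.

The *regret* of agent $i$ at a profile $u=(u_i)_{i\in\mathcal N}$ is the largest reduction of $J_i$ obtainable by changing $u_i$. For finite $N$, the other control processes are held fixed. For $N=\infty$, the function $x^{(\infty)}$ is held fixed in (2.1)–(2.2). A profile is an *$\epsilon$-equilibrium* if all regrets are at most $\epsilon$, and an *equilibrium* if they vanish. For $N=\infty$, equilibria correspond one-to-one to the fixed points of the consistency map of [8].

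**Definition 2.1** (Horizon Sets). For a given model, define the following subsets of $(0,\infty)$.

- $\mathcal E_N$ is the set of $T$ for which the game with population $N$ has an equilibrium.
- $\mathcal A_N$ is the set of $T$ for which it has an $\epsilon$-equilibrium for every $\epsilon>0$.
- $\mathcal P$ is the set of $T$ for which the limiting game has more than one equilibrium.
- $\mathcal Z_0=(0,\infty)\setminus\mathcal E_\infty$ and $\mathcal Z=\mathcal Z_0\cup\mathcal P$.

Thus $\mathcal Z$ consists of the horizons at which the limiting game is not uniquely solvable.

## 3. Necessary Conditions on the Horizon Sets

### 3.1. The Equilibrium Equation

Fix $N$ and $R>0$, and let $\mathcal U=\mathcal M^2([0,R];U)^{\mathcal N}$, a separable Hilbert space. To compare horizons $T\le R$, we charge $|u_i|^2$ on all of $[0,R]$. This adds $\mathbb E\int_T^R|u_i|^2dt$ to the regret, so it changes none of the horizon sets.

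Define the *output* of agent $i$, an element of $L^2([0,R]\times\Omega;H)\oplus L^2(\Omega;H)$, by

$$\Big(\mathbf 1_{[0,T]}M^{\frac12}(x_i-\widehat F_1x^{(N)}),\ G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\Big)=Y_{i,T}u+y_{i,T},$$

where $Y_{i,T}$ is linear. Then $J_i=|u_i|^2+|Y_{i,T}u+y_{i,T}|^2$.

If agent $i$ deviates to $u_i+v$, its output changes by a linear term $X_{i,T}v$. For finite $N$, $X_{i,T}$ is the restriction of $Y_{i,T}$ to the $i$th coordinate. For $N=\infty$, it is the operator $Y_{1,T}$ of the model with $F_1,F_2,\widehat F_1,\widehat F_2$ set to zero. Put

$$r_i=u_i+X_{i,T}^*(Y_{i,T}u+y_{i,T}),\qquad (r_i)_{i\in\mathcal N}=:L_Tu-f_T,\tag{3.1}$$

with $L_T\in\mathcal L(\mathcal U)$ and $f_T\in\mathcal U$.

**Lemma 3.1** (Equilibrium Equation). *The equilibria at horizon $T$ are the solutions of $L_Tu=f_T$, and $T\in\mathcal A_N$ if and only if $f_T\in\overline{\operatorname{Ran}L_T}$. The families $X_{i,T},Y_{i,T},L_T$ and their adjoints are uniformly bounded and strongly continuous in $T\in[0,R]$, and $f_T$ is continuous.*

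*Proof.* A deviation $v$ changes $J_i$ by $2\langle r_i,v\rangle+\langle(I+X_{i,T}^*X_{i,T})v,v\rangle$. Hence the regret equals $\langle(I+X_{i,T}^*X_{i,T})^{-1}r_i,r_i\rangle$, which is comparable to $|r_i|^2$. This proves the first sentence.

For continuity it suffices to treat $Y_{i,T}$, its adjoint, and $y_{i,T}$. Let $a_i=Bu_i+F_1x^{(N)}$ and let $b_i$ be the diffusion coefficient in (2.1). The pair $(a_i,b_i)$ lies in $\mathcal M^2([0,R];H\oplus\mathcal L_2(Q^{1/2}V,H))$, where $\mathcal L_2$ denotes the Hilbert–Schmidt operators. It is a bounded affine function of $u$ that does not depend on $T$. We have

$$x_i(T)=S(T)\xi_i+\mathcal J\,\mathcal S_T(a_i,b_i),\qquad \mathcal J(a,b)=\int_0^Ra\,dt+\int_0^Rb\,dW_i,$$

where $\mathcal S_T$ is multiplication by $\mathbf 1_{\{t<T\}}S(T-t)$. The operator $\mathcal J$ is bounded and independent of $T$. Both $S$ and $S^*$ are strongly continuous, so dominated convergence shows that $\mathcal S_T$ and $\mathcal S_T^*$ are strongly continuous. The running part of the output depends on $T$ only through multiplication by $\mathbf 1_{[0,T]}$, which is self-adjoint and strongly continuous. ∎

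### 3.2. General Models

For $N=\infty$, the next result is the short-horizon theorem of [8]. We need a version that is uniform in $N$.

**Proposition 3.2** (Common Initial Interval). *For every model there is $\delta>0$ such that, for all $T<\delta$ and $2\le N\le\infty$, the game has exactly one equilibrium.*

*Proof.* Take $R=T\le1$. Constants $c$ depend only on the model. Let $x$ solve (2.1) with $\xi_i=0$ and $\sigma=0$. Since $\sum_i\mathbb E|x^{(N)}|^2\le\sum_i\mathbb E|x_i|^2$, the Itô isometry and Grönwall's inequality give $\sup_t\sum_i\mathbb E|x_i(t)|^2\le c|u|^2$.

Set $\zeta_i=\int_0^TS(T-t)Eu_i\,dW_i$. Let $\zeta^{(N)}$ be the average of the $\zeta_i$, with $\zeta^{(\infty)}=0$. The mild equation yields $\sum_i\mathbb E|x_i(T)-\zeta_i|^2\le cT|u|^2$. Therefore

$$\sum_i\big|Y_{i,T}u-\big(0,G^{\frac12}(\zeta_i-\widehat F_2\zeta^{(N)})\big)\big|^2\le cT|u|^2 .$$

Apply this to a profile with only $u_i$ nonzero, or to the uncoupled model if $N=\infty$. We get

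$$\big|X_{i,T}u_i-\big(0,G^{\frac12}(I-\widehat F_2/N)\zeta_i\big)\big|^2\le cT|u_i|^2 .$$

Stochastic integrals against independent Wiener processes are uncorrelated, and $\sum_i\mathbb E|\zeta_i|^2\le c|u|^2$. Hence

$$\langle L_Tu,u\rangle\ge(1-c\sqrt T)|u|^2+\sum_i\mathbb E\big|G^{\frac12}(I-\widehat F_2/N)\zeta_i\big|^2 .$$

For $c\sqrt T<1$, the Lax–Milgram theorem shows that $L_T$ is invertible. ∎

**Proposition 3.3** (Borel Types). *For every model, each $\mathcal E_N$ is $F_\sigma$, each $\mathcal A_N$ is $G_\delta$, and $\mathcal P$ is $F_\sigma$.*

*Proof.* It suffices to work in $[0,R]$. If $T_n\to T$ and $u_n\to u$ weakly, then $L_{T_n}u_n\to L_Tu$ weakly, because $L_T^*$ is strongly continuous. By weak compactness, the set

$$\{T:\ L_Tu=f_T\text{ for some }u\text{ with }|u|\le k\}$$

is closed. The union over $k\in\mathbb N$ gives $\mathcal E_N$.

Let $(e_j)$ be an orthonormal basis of $\mathcal U$. In the same way, the set

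$$\{T:\ L_Tu=0\text{ for some }u\text{ with }|u|\le k,\ \langle u,e_j\rangle=1\}$$

is closed. For $N=\infty$, the union of these sets over $j,k$, intersected with $\mathcal E_\infty$, gives $\mathcal P$.

Finally, $T\mapsto\inf_u|L_Tu-f_T|$ is nonnegative and upper semicontinuous, so its zero set is $G_\delta$. ∎

### 3.3. Compact and Analytic Models

The following assumption is imposed only where stated. It holds if $U$ is finite-dimensional or the semigroup is compact.

**A3.1.** The operator $S(t)B$ is compact for every $t>0$.

**Proposition 3.4** (Compact Models). *Suppose A3.1 holds, and let $R>0$.*

- *(i) We have $\mathcal A_\infty=\mathcal E_\infty$. The set $\mathcal Z\cap(0,R]$ is compact, and $\mathcal Z_0\cap(0,R]$ is a finite union of locally closed sets.*
- *(ii) If $S$ is also analytic, then $\mathcal Z\cap(0,R]$ is finite.*

*Proof.* Take $N=\infty$ and drop the index $i$.

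(i) The linear part $g=\Phi u$ of the mean field solves

$$g(t)=\int_0^tS(t-s)\big(B\,\mathbb Eu(s)+F_1g(s)\big)ds.$$

The kernel $S(t)B=S(t-\varepsilon)S(\varepsilon)B$ is bounded, compact-valued and norm continuous on $(0,R]$. It is therefore an $L^2$ limit, in operator norm, of polynomials with finite-rank coefficients. Convolution with such a polynomial is compact from $L^2(0,R;U)$ to $C([0,R];H)$, by the Arzelà–Ascoli theorem. Solving the remaining Volterra equation is a bounded operation. Hence $\Phi:\mathcal U\to C([0,R];H)$ is compact.

By linearity, $Y_T=X_T+\Xi_T\Phi$. Here $\Xi_Tg$ is the output produced by a frozen mean field $g$ when $u$, $\xi$ and $\sigma$ vanish. As in Lemma 3.1, $\Xi_T$ is uniformly bounded and strongly continuous. So is $(I+X_T^*X_T)^{-1}$. The equilibrium equation becomes

$$(I+\mathcal C_T)u=\phi_T,\qquad \mathcal C_T=(I+X_T^*X_T)^{-1}X_T^*\Xi_T\Phi,$$

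with $\phi_T$ continuous. Since $\Phi$ is compact, $\mathcal C_T$ is compact and norm continuous in $T$. The range of $I+\mathcal C_T$ is closed, so $\mathcal A_\infty=\mathcal E_\infty$. By the Fredholm alternative, $T\in\mathcal Z$ exactly when $I+\mathcal C_T$ is not invertible. This is a closed condition, and Proposition 3.2 keeps it away from $0$.

Choose a finite-rank orthogonal projection $\pi$ with $\|\mathcal C_T(I-\pi)\|\le\frac12$ for all $T\le R$. Put $O_T=(I+\mathcal C_T(I-\pi))^{-1}$. The equation is equivalent to $u+O_T\mathcal C_T\pi u=O_T\phi_T$. It is thus solvable if and only if the system

$$(I+\pi O_T\mathcal C_T)v=\pi O_T\phi_T,\qquad v\in\operatorname{Ran}\pi,$$

is solvable. This is a finite system $\mathbf a(T)v=\mathbf b(T)$ with continuous coefficients. It is unsolvable exactly when

$$\operatorname{rank}\mathbf a(T)\le j<\operatorname{rank}[\mathbf a(T)\,|\,\mathbf b(T)]$$

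for one of finitely many $j$. The first inequality is a closed condition and the second is an open one.

(ii) Take $R=T$ and rescale to $[0,1]$, using $x(Tt)$, $\sqrt T\,u(Tt)$ and $W(Tt)/\sqrt T$. The operators $(A,B,D,F_1,F_2,M^{1/2})$ become $(TA,\sqrt TB,\sqrt TD,TF_1,\sqrt TF_2,\sqrt TM^{1/2})$. Then $L_T$ is unitarily equivalent to $\widetilde L(T)=I+\widetilde X(T)^*\widetilde Y(T)$ on a space independent of $T$.

Complexify, and let $T$ range over a sector around $(0,\infty)$. There $S(Tt)$ is holomorphic in $T$ and locally bounded, uniformly in $t\in[0,1]$. The Picard iterates are holomorphic and converge locally uniformly in operator norm. Hence $\widetilde X$, $\widetilde Y$ and $\widetilde L(T)=I+\widetilde X(\bar T)^*\widetilde Y(T)$ are holomorphic.

By (i), $\widetilde L$ is Fredholm on $(0,\infty)$, and hence on a connected open neighbourhood of it. It is invertible for small $T>0$. A holomorphic Fredholm family on a connected open set that is invertible at one point is invertible outside a set with no accumulation point in the domain [16, Section XI.8]. ∎

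In particular, part (ii) applies to every finite-dimensional model.

## 4. Games with Prescribed Horizon Sets

### 4.1. Terminal Coupling

A model is *terminally coupled* if $D,E,F_1,F_2$ and $M$ vanish. We then write $F=\widehat F_2$ and

$$\Psi v=\int_0^TS(T-t)Bv(t)\,dt,\qquad\Gamma_T=\Psi\Psi^*,\qquad K_N=(I-F^*/N)\,G\,(I-F),$$

where $\Psi:L^2(0,T;U)\to H$. A model is *noise-free* if it is terminally coupled, $\sigma=0$ and $\xi_i=\bar\xi$.

**Lemma 4.1** (Reduction to the Terminal Mean). *Consider a terminally coupled model, assumed noise-free if $N<\infty$. Then $T\in\mathcal E_N$ if and only if*

$$(I+\Gamma_TK_N)\,m=S(T)\bar\xi\tag{4.1}$$

*has a solution $m\in H$. Also, $T\in\mathcal A_N$ if and only if $S(T)\bar\xi\in\overline{\operatorname{Ran}(I+\Gamma_TK_N)}$. For $N=\infty$, the equilibria are in bijection with the solutions of (4.1).*

*Proof.* With $R=T$, formula (3.1) reads

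$$r_i(t)=u_i(t)+B^*S(T-t)^*(I-F^*/N)\,G\,\mathbb E\big[x_i(T)-Fx^{(N)}(T)\,\big|\,\mathcal F_t\big].$$

Let $\bar u$ and $\bar r$ be the expectations of $u_i$ and $r_i$, averaged over $i$. Put $z=S(T)\bar\xi$ and $m=z+\Psi\bar u$. Then

$$\bar r=\bar u+\Psi^*K_Nm,\qquad\Psi\bar r=(I+\Gamma_TK_N)m-z.\tag{4.2}$$

This proves both "only if" statements, including for random and asymmetric profiles.

Conversely, given $m\in H$, let $e=(I+\Gamma_TK_N)m-z$ and choose $\bar u=-\Psi^*K_Nm$. The resulting terminal mean is $m-e$, so $\bar r=-\Psi^*K_Ne$. It remains to arrange that $r_i=\bar r$. For finite $N$, let every agent use $\bar u$. For $N=\infty$, the operator $X_T$ commutes with expectation, and

$$r-\bar r=(I+X_T^*X_T)(u-\bar u)+X_T^*(y_T-\mathbb Ey_T).$$

Exactly one centred process $u-\bar u$ makes this vanish. This proves the "if" statements. It also gives the bijection, since at an equilibrium (4.2) determines $\bar u$ from $m$. ∎

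### 4.2. An Operator with Prescribed Ranges

**Lemma 4.2** (Prescribed Solvability). *Let $\mathcal I=[a,b]$ with $0\le a<b$, and let $0<\eta\le1$. Let $(\mathcal P,\mathcal E,\mathcal A)$ be admissible, with $\mathcal P\cup(\mathbb R\setminus\mathcal E)\subset\mathcal I$. There are a complex Hilbert space $\mathcal H$, an operator $\Theta\in\mathcal L(\mathcal H)$ and a vector $\theta\in\mathcal H$ with the following properties.*

- *(i) For real $\lambda$, we have $\theta\in\operatorname{Ran}(\lambda-\Theta)$ if and only if $\lambda\in\mathcal E$, and $\theta\in\overline{\operatorname{Ran}(\lambda-\Theta)}$ if and only if $\lambda\in\mathcal A$.*
- *(ii) A point of $\mathcal E$ is an eigenvalue of $\Theta$ if and only if it lies in $\mathcal P$.*
- *(iii) We have $\|\Theta\|\le b+\eta$. For $z\in\mathbb C\setminus\mathcal I$, the inverse $(z-\Theta)^{-1}$ exists and is bounded in terms of $z,\mathcal I,\eta$ only.*

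*Proof.* We build $(\Theta,\theta)$ as a direct sum of blocks, each consisting of an operator and a vector. Write $\mathcal E=\bigcup_{k\ge1}\Sigma_k$, with $\Sigma_k$ nonempty, compact and increasing.

*Step 1: an operator attached to a compact set.* Equip the Sobolev space $H^1(\mathcal I;\mathbb C)$ with the norm $(\int|f|^2+\eta^2|f'|^2)^{1/2}$. Multiplication by $\varphi\in C^1(\mathcal I)$ has norm at most $\sup|\varphi|+\eta\sup|\varphi'|$. For a nonempty compact $C\subset\mathcal I$, take the quotient by the closed subspace of functions vanishing on $C$. Multiplication by $\varphi$ passes to the quotient, where it depends only on $\varphi|_C$.

Let $\Theta_C$ be multiplication by $t$ on the quotient. For $z\notin C$, the operator $z-\Theta_C$ is inverted by any $C^1$ function equal to $1/(z-t)$ on $C$. In particular, $\Theta_C$ and $\Theta_C^*$ satisfy (iii), uniformly in $C$.

For $\lambda\in C$, evaluation at $\lambda$ is a bounded functional on the quotient. It annihilates $\operatorname{Ran}(\lambda-\Theta_C)$ and equals $1$ at the constant function $\mathbf 1$. Thus $\mathbf 1\notin\overline{\operatorname{Ran}(\lambda-\Theta_C)}$, and the point spectrum of $\Theta_C^*$ is exactly $C$.

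*Step 2: blocks for $\mathcal P$ and $\mathcal A$.* Write $\mathcal P=\bigcup_kC_k$ and $\mathbb R\setminus\mathcal A=\bigcup_kC_k'$ as at most countable unions of nonempty compact sets.

The first family of blocks is $(\Theta_{C_k}^*,0)$. The second is $(\Theta_{C_k'},c_k\mathbf 1)$, where $c_k>0$ is so small that

$$c_k|\mathbf 1|\le2^{-k},\qquad c_k\sup_{\lambda\in\Sigma_k}\big|(\lambda-\Theta_{C'_k})^{-1}\mathbf 1\big|\le2^{-k}.$$

The supremum is finite because $\Sigma_k$ and $C_k'$ are disjoint compact sets.

For $\lambda\in\mathcal A$, every $\lambda-\Theta_{C_k'}$ is invertible. For $\lambda\in\mathcal E$, the solutions in the second family are square summable, since $\lambda\in\Sigma_k$ for all large $k$. For $\lambda\notin\mathcal A$, the vector of some block lies outside the closure of the corresponding range.

*Step 3: blocks for $\mathcal E$.* Let $\mathcal V$ be the Volterra integration operator on $L^2(0,1)$. It is injective and quasinilpotent, has dense range, and satisfies $\|\mathcal V\|\le1$. Fix a unit vector $e\in L^2(0,1)$.

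Put $d_k=\min\{1,\operatorname{dist}(\cdot,\Sigma_k)\}$, which is positive outside $\mathcal E$. For $k\ge1$ and $j\ge0$, let $\ell=\ell_{kj}=\eta\,2^{-k}8^{-j}$. Choose a maximal $\ell$-separated subset of

$$\{t\in\mathbb R\setminus\mathcal E:\ 2^{-j}\le d_k(t)<2^{1-j}\}.$$

It has at most $(b+1)/\ell$ points. For each chosen point $t$, add the block $(t+\ell\mathcal V,\ \ell e)$. Then

$$\sum_{\text{blocks}}4^j\ell^2\le(b+1)\sum_{k,j}4^j\ell_{kj}<\infty.\tag{4.3}$$

In particular, the vectors are square summable. These blocks satisfy (iii) uniformly, because $(z-t-\ell\mathcal V)^{-1}$ is continuous in $(t,\ell)\in\mathcal I\times[0,\eta]$. Also, $\lambda-t-\ell\mathcal V$ has dense range for every $\lambda$.

Suppose $\lambda\notin\mathcal E$. For every $k$, some block with index $k$ has $|\lambda-t|\le\ell$. In that block $\|\lambda-t-\ell\mathcal V\|\le2\ell$, so any solution of $(\lambda-t-\ell\mathcal V)y=\ell e$ has $|y|\ge\frac12$. No square-summable solution exists.

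Suppose $\lambda\in\mathcal E$. Then every $\lambda-t-\ell\mathcal V$ is invertible, since $t\ne\lambda$. If $\lambda\in\Sigma_k$, then $|\lambda-t|\ge d_k(t)\ge2^{-j}$. For each of the finitely many other $k$, we have $d_k(\lambda)>0$, and

$$|\lambda-t|\ge d_k(\lambda)-2^{1-j}\ge2^{-j}$$

for all large $j$. Hence $|\lambda-t|\ge2^{-j}\ge2\ell$ in all but finitely many blocks. In these blocks the solution has norm at most $2^{j+1}\ell$, which is square summable by (4.3).

Take the direct sum of the three families. Include also the block $(b+\eta\mathcal V,0)$, which has no eigenvalues and ensures $\mathcal H\ne0$. A vector lies in the closure of the range of a direct sum exactly when each component lies in the closure of the range of its block. Properties (i)–(iii) follow. ∎

We will apply the lemma after a change of variable. Let $h$ be a homeomorphism of $(0,\infty)$ onto an open interval, and let $(\mathcal P,\mathcal E,\mathcal A)$ be an admissible triple of subsets of $(0,\infty)$. Its *transport by $h$* is the admissible triple

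$$\big(h(\mathcal P),\ \mathbb R\setminus h(\mathcal E^c),\ \mathbb R\setminus h(\mathcal A^c)\big),$$

where $\mathcal E^c$ and $\mathcal A^c$ are complements in $(0,\infty)$.

### 4.3. Limiting Game and the Contraction Condition

The contraction condition of [8, Section 4.2.3] is $\kappa(T)<1$, where $\kappa(T)=C_4e^{TM_T\|B\|C_1R_6}$ in the notation of that paper. Consider a terminally coupled model with $A=0$ and $B=I$. The constants of [8] are then $M_T=R_6=1$, $C_1=C_3=2\|G\|$ and $C_2=0$, so

$$\kappa(T)=T\,\|G\|\,\|F\|\,e^{4T\|G\|}.\tag{4.4}$$

**Theorem 4.3** (Sharpness of the Contraction Condition). *Let $\delta,\varepsilon>0$. Let $(\mathcal P',\mathcal E',\mathcal A')$ be an admissible triple of subsets of $(0,\infty)$ with $(0,\delta)\subset\mathcal E'\setminus\mathcal P'$. There is a terminally coupled model with $A=0$ and $B=I$ such that*

$$(\mathcal P,\mathcal E_\infty,\mathcal A_\infty)=(\mathcal P',\mathcal E',\mathcal A'),\qquad \kappa(T)\le(1+\varepsilon)\,T/\delta\quad\text{for }T\le\delta.$$

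*The noise data $\sigma,Q$ and the law of $\xi_i-\bar\xi$ may be chosen freely.*

*Proof.* Transport the triple by $h(T)=1/T$ and apply Lemma 4.2 with $\mathcal I=[0,1/\delta]$. For $\gamma>0$, take

$$H=U=\mathcal H,\qquad G=\gamma I,\qquad F=I+\Theta/\gamma,\qquad\bar\xi=\theta.$$

Then $\Gamma_T=TI$ and $K_\infty=-\Theta$, so (4.1) becomes $T(h(T)-\Theta)m=\theta$. Lemmas 4.1 and 4.2 identify the three sets. By (4.4),

$$\kappa(T)\le T(1/\delta+\eta+\gamma)e^{4\gamma T}.$$

It remains to choose $\eta$ and $\gamma$ small. ∎

For instance, take $\mathcal P'=\emptyset$ and $\mathcal E'=\mathcal A'=(0,\delta)$. The theorem of [8] applies for all $T<\delta/(1+\varepsilon)$, while for every $T\ge\delta$ the regret in the limiting game is bounded away from zero. Hence the threshold $1$ in the condition $\kappa(T)<1$ cannot be raised, even if a null or meagre set of horizons is discarded.

### 4.4. $N$-Player Games

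One pair $(G,F)$ determines all the operators $K_N$, and $K_N\to K_\infty$ in norm. Nevertheless, their real spectra can be controlled separately. We write $\mathrm i$ for the imaginary unit.

**Lemma 4.4** (Selecting One Population Size). *Let $\Theta\in\mathcal L(\mathcal H)$ be invertible with real spectrum, and let $c\ge\max\{1,\|\Theta\|,\|\Theta^{-1}\|\}$. For each $2\le n\le\infty$ there are $G\ge0$ and $F$ on $\mathcal H\oplus\mathcal H$, with norms bounded in terms of $c$ only, such that*

- *(i) $K_n=(1-1/n)\operatorname{diag}(-\Theta,\mathrm i)$;*
- *(ii) $K_N$ has no real spectrum for any $2\le N\le\infty$ with $N\ne n$.*

*Proof.* Put $s_N=1/(N-1)\in[0,1]$, with $s_\infty=0$, and

$$\Delta=\begin{pmatrix}-\Theta&0\\0&\mathrm i\end{pmatrix},\qquad P=\frac1{6c}\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Lambda=\Delta-s_nP.$$

Since $\|\Delta^{-1}\|\le c$ and $\|P\|=1/(2c)$, we have $\|\Lambda^{-1}\|\le2c$. Define

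$$G=\Lambda P^{-1}\Lambda^*,\qquad F=I-(\Lambda^*)^{-1}P.$$

Then $G\ge0$ and the norm bounds hold. Moreover, $G(I-F)=\Lambda$ and $(I-F)^*G(I-F)=P$. Using $I-F^*/N=(1-1/N)\big(I+s_N(I-F)^*\big)$, we obtain

$$K_N=(1-1/N)\big(\Delta+(s_N-s_n)P\big).$$

This gives (i).

For $N\neq n$, put $\alpha=(s_N-s_n)/(6c)\ne0$. For real $\mu$,

$$\Delta+(s_N-s_n)P-\mu=\begin{pmatrix}2\alpha-\mu-\Theta&\alpha\\\alpha&2\alpha-\mu+\mathrm i\end{pmatrix}.$$

The lower right entry is a nonzero scalar. Its Schur complement is $z-\Theta$, where

$$z=2\alpha-\mu-\frac{\alpha^2}{2\alpha-\mu+\mathrm i},\qquad\operatorname{Im}z=\frac{\alpha^2}{(2\alpha-\mu)^2+1}>0.$$

Since $\Theta$ has real spectrum, the matrix is invertible. ∎

We can now prove the main result.

**Theorem 4.5** (Classification of Horizon Sets). *Subsets $\mathcal E_N,\mathcal A_N$ $(2\le N\le\infty)$ and $\mathcal P$ of $(0,\infty)$ are the horizon sets of some model if and only if the following conditions hold.*

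- *(i) For every $N$, the set $\mathcal E_N$ is $F_\sigma$, the set $\mathcal A_N$ is $G_\delta$, and $\mathcal E_N\subset\mathcal A_N$.*
- *(ii) $\mathcal P$ is an $F_\sigma$ set contained in $\mathcal E_\infty$.*
- *(iii) Some interval $(0,\delta)$ lies in every $\mathcal E_N$ and is disjoint from $\mathcal P$.*

*The model can be taken noise-free, with $A=-\frac12I$ and $B=I$.*

*Proof.* Necessity follows from Propositions 3.2 and 3.3.

For sufficiency, take $U=H$, $A=-\frac12I$ and $B=I$. Then $\Gamma_T=w(T)I$ with $w(T)=1-e^{-T}$, and (4.1) becomes

$$(I+w(T)K_N)\,m=e^{-T/2}\bar\xi.\tag{4.5}$$

For $2\le n\le\infty$, let $h_n(T)=\big[(1-1/n)\,w(T)\big]^{-1}$. This is a homeomorphism of $(0,\infty)$ onto an open half-line. It maps $[\delta,\infty)$ into the fixed interval $\mathcal I=[1,2/w(\delta)]$.

Transport by $h_n$ the triple $(\emptyset,\mathcal E_n,\mathcal A_n)$ if $n$ is finite, and $(\mathcal P,\mathcal E_\infty,\mathcal A_\infty)$ if $n=\infty$. Lemma 4.2 with $\eta=1$ gives $(\mathcal H_n,\Theta_n,\theta_n)$. Since $0\notin\mathcal I$, the norms of $\Theta_n$ and $\Theta_n^{-1}$ are bounded uniformly in $n$.

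Lemma 4.4 now gives uniformly bounded pairs $(G^{[n]},F^{[n]})$. Write $K_N^{[n]}$ for the associated operators, and put $v_n=(\theta_n,0)$. If $N\ne n$, then $I+wK_N^{[n]}$ is invertible for every $w\in[0,1]$, and its inverse is continuous in $w$. Set $c_\infty=1$. For finite $n$, choose $c_n>0$ such that

$$c_n\big|(I+wK_N^{[n]})^{-1}v_n\big|\le2^{-n}\quad\text{for all }w\in[0,1],\ N\in\{2,\dots,n-1\}\cup\{\infty\}.\tag{4.6}$$

Define

$$H=\bigoplus_n(\mathcal H_n\oplus\mathcal H_n),\qquad G=\bigoplus_nG^{[n]},\qquad F=\bigoplus_nF^{[n]},\qquad\bar\xi=(c_nv_n)_n.$$

The case $w=0$ of (4.6) shows that $\bar\xi\in H$.

Fix $N$ and $T$. Every block of (4.5) with $n\ne N$ is invertible. The solutions in these blocks are square summable, since (4.6) covers all but finitely many of them. Therefore exact solvability, approximate solvability and uniqueness in (4.5) are all decided by the block $n=N$. Its operator is

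$$h_N(T)^{-1}\operatorname{diag}\big(h_N(T)-\Theta_N,\ h_N(T)+\mathrm i\big),$$

and its right-hand side is a positive multiple of $(\theta_N,0)$. Lemmas 4.2 and 4.1 give the prescribed sets. ∎

**Remark 1.** Each of the following occurs in some model.

- The limiting game has a unique equilibrium for every $T$, but no $N$-player game has an equilibrium for any $T\ge1$.
- Every $N$-player game has an equilibrium for every $T$, but the limiting game has none for $T\ge1$.
- For every $T\ge1$, the $N$-player game has an equilibrium exactly when $N$ is prime.
- For $T\ge1$, the limiting game has an equilibrium exactly when $T$ is rational.

By Baire's theorem, no model satisfies the last statement with "irrational" in place of "rational". These examples are consistent with $\epsilon$-Nash theorems. The condition $T\notin\mathcal A_N$ makes the best attainable $\epsilon$ positive for that $N$, but this value may still tend to zero as $N\to\infty$.

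### 4.5. Delay Equations and Analytic Models

Consider the equation in $\mathbb R^d$

$$dy(t)=\Big(B_0u(t)+\int_0^t\beta(s)u(t-s)\,ds+\varphi_0(t)\Big)dt+\sigma_0\,dW(t),\qquad y(0)=y_0.\tag{4.7}$$

The control is finite-dimensional, and $\beta$ and $\varphi_0$ vanish outside $[0,R]$. The function $\varphi_0$ describes the inflow already scheduled at time zero. The standard lift of (4.7) (cf. [6, 7]) has $H=\mathbb R^d\oplus L^2(0,R;\mathbb R^d)$ and

$$S(t)(y,\varphi)=\Big(y+\int_0^t\varphi\,ds,\ \varphi(t+\cdot)\Big),\qquad Bu=(B_0u,\beta u),\qquad\bar\xi=(y_0,\varphi_0),$$

with functions extended by zero. It satisfies A3.1.

**Theorem 4.6** (Classification under Compactness).

- *(i) Let $\mathcal Z_0'\subset\mathcal Z'\subset(0,R]$. Some model satisfying A3.1 has $\mathcal Z_0\cap(0,R]=\mathcal Z_0'$ and $\mathcal Z\cap(0,R]=\mathcal Z'$ if and only if $\mathcal Z'$ is compact and $\mathcal Z_0'$ is a finite union of locally closed sets. The model can be taken of the form (4.7). If $\mathcal Z_0'$ is relatively open in $\mathcal Z'$, then $d=2$ and a scalar control suffice.*
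- *(ii) Sets $\mathcal Z_0\subset\mathcal Z\subset(0,\infty)$ arise from a model satisfying A3.1 with an analytic semigroup if and only if $\mathcal Z\cap(0,R]$ is finite for every $R$.*

*Proof.* Necessity is Proposition 3.4.

(i) Let $C\subset(0,R]$ be compact and let $C'\subset\mathbb R$ be closed. Choose smooth functions $\chi$ and $\psi$ with zero sets $C$ and $C'$ respectively, and with $\chi(0)=1$. In (4.7), take $d=2$ and a scalar control, and choose the data so that on $[0,R]$

$$B_0+\int_0^t\beta\,ds=\big(1,\,1-\chi'(t)\big),\qquad y_0+\int_0^t\varphi_0\,ds=\big(\psi(t),0\big).$$

Let $e_1,e_2\in H$ be the coordinate vectors of $\mathbb R^2$. Use the terminal coupling $Gx=\langle x,e_1\rangle e_1$ and $Fx=\langle x,e_2\rangle e_1$. Thus each agent's first coordinate tracks the population mean of the second.

With $p=\langle m,e_1-e_2\rangle$, equation (4.1) is $m+p\,\Gamma_Te_1=S(T)\bar\xi$. For $T\le R$,

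$$\langle\Gamma_Te_1,e_1-e_2\rangle=\int_0^T\chi'(t)\,dt=\chi(T)-1.$$

Hence the equilibria correspond one-to-one to the solutions of

$$\chi(T)\,p=\psi(T).$$

There is no equilibrium for $T\in C\setminus C'$, there are several for $T\in C\cap C'$, and there is exactly one otherwise.

Now write $\mathcal Z_0'=\bigcup_{j=1}^k(C_j\setminus C_j')$ with closed sets, where we may assume $C_j\subset\mathcal Z'$. Take the direct sum of the corresponding models and one more with $C=C'=\mathcal Z'$. If $\mathcal Z_0'$ is relatively open in $\mathcal Z'$, the single model with $C=\mathcal Z'$ and $C'=\mathcal Z'\setminus\mathcal Z_0'$ suffices.

(ii) If $\mathcal Z$ is empty, take an uncoupled scalar model. Otherwise, enumerate $\mathcal Z$ as $(T_j)$. Take the terminally coupled model with $H=U=\ell^2(\mathcal Z)$, $A=0$, $G=I$, $F=2I$ and the compact operator $B=\operatorname{diag}(T_j^{-1/2})$. Equation (4.1) becomes $(1-T/T_j)\,m_j=\bar\xi_j$. Set $\bar\xi_j=2^{-j}$ if $T_j\in\mathcal Z_0$, and $\bar\xi_j=0$ otherwise. ∎

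## 5. Concluding Remarks

The operators of Section 4 were designed to realize given sets. Related phenomena also occur in simple models.

### 5.1. Two Toy Models

Both models are terminally coupled, with $U=H$, $B=G=I$ and arbitrary additive noise. We consider the limiting game.

**The heat equation.** Let $H=L^2(\mathbb R)$, let $A$ be the Laplacian, let $F=2I$, and let $\bar\xi$ be a Gaussian function. In Fourier variables, (4.1) reads

$$\Big(1-\int_0^Te^{-2tk^2}dt\Big)\,\widehat m(k)=e^{-Tk^2}\,\widehat{\bar\xi}(k).$$

For $T<1$, the multiplier is at least $1-T$. For $T\ge1$, it is smooth and has a zero, whereas the right-hand side is continuous and nowhere zero. The quotient is then not square integrable. Hence $\mathcal E_\infty=(0,1)$. On a bounded interval with Dirichlet conditions, by contrast, Proposition 3.4 shows that the same game is uniquely solvable except at isolated horizons.

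**Incompressible flows.** Let $H$ consist of the mean-zero divergence-free fields in $L^2(\mathbb T^2;\mathbb R^2)$. Take $A=0$, which corresponds to the Euler equation linearized at rest. Let $F(x^1,x^2)$ be the orthogonal projection of $(2x^1,0)$ onto $H$. On the Fourier mode $k\in\mathbb Z^2\setminus\{0\}$, the operator $F$ acts as $2k_2^2/|k|^2$. For $T>1$, the operator in (4.1) therefore has symbol

$$(1+T)\,\frac{k_1^2-\rho^2k_2^2}{|k|^2},\qquad\rho=\sqrt{\frac{T-1}{T+1}}.$$

Its modulus is comparable to $\big||k_1|-\rho|k_2|\big|/|k|$.

Let $s\ge1$. An equilibrium exists for every $\bar\xi\in H$ of Sobolev class $H^s$ exactly when this modulus is bounded below by a positive multiple of $|k|^{-s}$. Equivalently,

$$\inf_{p\in\mathbb Z,\ q\in\mathbb N}\ q^s\,|\rho-p/q|>0.$$

These are the small divisors that Bourgin and Duffin [17] found for the vibrating string. The classical theorems of Dirichlet and Jarník–Besicovitch (see [18]) give three cases.

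- For $s<2$, the condition fails at every $T>1$.
- For $s=2$, it holds exactly when $\rho$ is badly approximable. Thus it holds at $T=3$, where $\rho=1/\sqrt2$, and fails at $T=5/3$, where $\rho=1/2$.
- For $s>2$, it fails on a dense subset of $(1,\infty)$ of Hausdorff dimension $2/s$.

### 5.2. Scope of the Results

Section 3 uses the diffusion coefficients only through their Hilbert–Schmidt norms. The classifications therefore also hold for the $\mathcal L_2(Q^{1/2}V,H)$-valued coefficients proposed in [8, Section 5.2]. For finite $N$, we have not classified the horizons of nonuniqueness or treated closed-loop equilibria. The joint construction of Theorem 4.5 is noise-free, and requiring nondegenerate noise may further constrain the $N$-player sets. By Theorem 4.3, it does not constrain those of the limiting game.
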